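# Convergence of Steffensen-type methods to false limits for Rayleigh-type equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Traub–Steffensen iteration, its frozen multi-step versions and the Jacobian-free method of Sharma, Singh and Kumar are examined on the initial value problem for the Van der Pol–Rayleigh oscillator, with analytic forcing and nonzero initial velocity. The divided difference is first taken in integral form. For the pure Rayleigh equation, the iterates are shown to converge uniformly from every smooth starting function with small residual. However, for an open dense set of these functions in the $C^\infty$ topology, the limit is not the solution. For the hybrid equation, false limits are obtained from a dense set of starting functions. For the backward difference discretization, the number of iterations needed from such starts tends to infinity as the mesh is refined. Mesh independence is also shown to fail for the componentwise divided difference, from suitable starts arbitrarily close to the solution.

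**Keywords:** Steffensen's method, divided difference, false convergence, mesh independence.

## 1 Introduction

Large systems of nonlinear equations usually come from discretized differential equations, so a solver should behave alike on all fine meshes. Newton's method does so under standard hypotheses, because it converges locally for the differential equation itself [1, 10].

Derivative-free methods for $G(x)=0$ replace $G'(x)$ by a divided difference
$$L=[u,v;G],\qquad u=x+\beta_1G(x),\quad v=x+\beta_2G(x),\quad \beta_1\ne\beta_2. \tag{1.1}$$
In the analysis one normally uses the integral form
$$[u,v;G]=\int_0^1G'(v+\theta(u-v))\,d\theta, \tag{1.2}$$
and in computations on $\mathbb R^m$ the componentwise form
$$[u,v;G]_{ij}=\frac{G_i(u_1,\dots,u_j,v_{j+1},\dots,v_m)-G_i(u_1,\dots,u_{j-1},v_j,\dots,v_m)}{u_j-v_j}. \tag{1.3}$$

Let $x_+$ denote the iterate following $x$. The frozen method $S_\nu$, $\nu\ge1$, is
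$$y_0=x,\qquad y_i=y_{i-1}-L^{-1}G(y_{i-1}),\qquad x_+=y_\nu .$$
For $\nu=1$ and $\beta_2=0$ it is the Traub–Steffensen method [6, 8]. Sharma, Singh and Kumar [7] took $\beta_2=-\beta_1$ and constructed the method $M_{5,1}$, which has order five for scalar equations:
$$\begin{aligned}w&=x-L^{-1}G(x),\qquad y=w-L^{-1}G(w),\qquad z=w+L^{-1}G(w),\\ x_+&=w-L^{-1}\big(-3G(w)+3G(y)+2G(z)\big).\end{aligned}$$

Seven methods are compared in [7] on three differential equations. All seven converge on two of them. Four fail on the third, the oscillator
$$x''+x-\epsilon(1-a_0x^2-b_0x'^2)x'=A_0\sin\omega s,\qquad x(0)=x'(0)=1. \tag{1.4}$$
This is the only one of the three that is nonlinear in a derivative. It suggests a question: do Steffensen-type methods converge locally for such a differential equation, and if not, where do their iterates go?

The usual local theory does not apply, because the nodes (1.1) are less smooth than $x$. The closest earlier work known to us is the following. Candela [2] analyzed and removed the scale dependence of Steffensen's method. Wagemakers and Periwal [9] modified the method to reduce the set of non-convergent starting points. Grau-Sánchez, Noguera and Amat [3] showed that (1.3) can lower the order of a method. In these settings the solution still attracts a neighbourhood of itself. Loss of derivatives is familiar from Nash–Moser theory [4], where it is caused by the inverse of the linearized equation. Here the linearized equation is regular, and the loss is caused by the method.

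For $a_0=0$, $\epsilon b_0>0$ and the form (1.2), we prove that the iterates converge from every smooth start near the solution, but that the starts leading to the solution are nowhere dense there. The reason is that a narrow peak in $x''$ reproduces itself in every iteration and blocks the correction of $x'$ to its right. We know of no earlier result of this kind.

Section 2 develops the iteration in function space. Section 3 proves the result just described and a weaker one for $a_0\neq0$. Section 4 treats the discretized systems, and Section 5 contains the conclusions.

## 2 Development of the iteration

Throughout, we consider on $[0,1]$ the operator
$$G(x)=x''+f(s,x,x'),\qquad f(s,x,p)=bp^3+ax^2p+c_1(s)p+c_2(s)x+c_3(s),$$
where $b>0$, $a\in\mathbb R$ and the $c_i$ are real analytic. We fix a solution $x_*$ on $[0,1]$ with $x_*'(0)\ne0$, and put
$$X=\{x\in C^\infty[0,1]:\ x(0)=x_*(0),\ x'(0)=x_*'(0)\}.$$
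The space $X$ carries the $C^\infty$ topology, so its open sets are unions of balls in the norms of $C^k$, $k\ge0$. The maximum norm is written $\|\cdot\|$. We fix real $\beta_1\neq\beta_2$ and one of the methods $S_\nu$ or $M_{5,1}$, setting $\nu=3$ for the latter. Until Section 4, the divided difference is (1.2).

Put
$$r=G(x),\qquad \mu_1=\tfrac12(\beta_1+\beta_2),\qquad \mu_2=\tfrac13(\beta_1^2+\beta_1\beta_2+\beta_2^2)>0,\qquad \rho=r+\frac{\mu_1}{\mu_2}x.$$
Averaging $G'(x+\theta r)$ over $\theta$ between $\beta_2$ and $\beta_1$ gives
$$Ld=d''+f_pd'+f_xd+Kd,\qquad Kd=(D+F)d'+Ed, \tag{2.1}$$
where $f_p,f_x$ are evaluated at $(s,x,x')$ and
$$D=3b\mu_2\rho'^2,\quad F=a(2\mu_1xr+\mu_2r^2)-\frac{3b\mu_1^2}{\mu_2}x'^2,\quad E=2a(\mu_1x'r+\mu_2\rho r'). \tag{2.2}$$
The equation $Ld=g$ is solved with $d(0)=d'(0)=0$. Hence the iterates $x_n\in X$ are defined for every $x_0\in X$. They are analytic if $x_0$ is analytic.

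Let $R(d)=G(x-d)-G(x)+G'(x)d$. This is a polynomial in $d,d'$ with terms of degrees two and three, whose coefficients depend on $s,x,x'$ only. Since $G(x-d)=r-Ld+Kd+R(d)$, one iteration takes the form
$$g_1=r,\qquad Ld_i=g_i,\qquad g_{i+1}=Kd_i+\Pi_i\quad(1\le i\le\nu), \tag{2.3}$$
with $x_+=x-d_1-\dots-d_\nu$ and $G(x_+)=g_{\nu+1}$. For $S_\nu$,
$$\Pi_i=R(d_1+\dots+d_i)-R(d_1+\dots+d_{i-1}).$$
For $M_{5,1}$ we have $w=x-d_1$, $y=w-d_2$, $z=w+d_2$ and
$$\begin{gathered}\Pi_1=R(d_1),\qquad \Pi_2=3R(d_1+d_2)+2R(d_1-d_2)-5R(d_1),\\ \Pi_3=R(d_1+d_2+d_3)-\Pi_1-\Pi_2 .\end{gathered}$$

We write $q_i=d_i'$ and give $d_i,q_i$ the weight $i$. Let $R_2$ be the symmetric bilinear form of the quadratic part of $R$. All terms of $\Pi_i$ have weight at least $i+1$, and the part of weight $i+1$ is
$$R_2(d_1,d_1)\quad(i=1),\qquad 2R_2(d_1,d_i)\quad(i\ge2). \tag{2.4}$$
The one exception is $\Pi_3$ for $M_{5,1}$, where this part is $2R_2(d_1,d_3)-4R_2(d_2,d_2)$.

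The new residual depends on $x'''$ through $D$ and $E$. Its partial derivative with respect to $x'''$, with the $d_i$ held fixed, is
$$\alpha=2\mu_2(3b\rho'q_\nu+a\rho d_\nu).$$
We write $\alpha_n,\rho_n$ for these functions at $x=x_n$. The first lemma follows a high derivative of the starting function through the iteration.

**Lemma 1.** *Fix $x_0\in X$ and $n\ge0$. Let $\tilde x_0=x_0+\psi\in X$, and suppose that $\varepsilon=\|\psi\|_{C^{n+2}}(1+\|\psi^{(n+3)}\|)\le1$. Then*
$$\|\tilde x_n-x_n\|_{C^2}\le C\|\psi\|_{C^{n+2}},\qquad \|\tilde\rho_n'-\rho_n'-\alpha_0\cdots\alpha_{n-1}\psi^{(n+3)}\|\le C\varepsilon,$$
*with $C$ independent of $\psi$. Moreover, $x_0\mapsto x_n$ is continuous from the $C^{n+2}$ norm to the $C^2$ norm.*

*Proof.* Let $k\ge3$. The coefficients in (2.1) contain at most three derivatives of $x$. By (2.3) and Gronwall's inequality, the maps $x\mapsto d_i$ and $x\mapsto x_+$ are therefore Lipschitz on bounded sets from $C^k$ to $C^{k-1}$. This gives the first estimate and the continuity.

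Differentiate $x_+''=Kd_\nu+\Pi_\nu-f(s,x_+,x_+')$ exactly $k-2$ times. The result is
$$x_+^{(k)}=\alpha x^{(k+1)}+\Psi,$$
where $\Psi$ contains at most $k$ derivatives of $x$ and $k-1$ derivatives of the $d_i$. Both $\alpha$ and $\Psi$ are Lipschitz on bounded sets from $C^k$ to $C^0$. Thus, for fixed $x$ and for $e=\tilde x-x$ bounded in $C^k$,
$$(\tilde x_+-x_+)^{(k)}=\alpha e^{(k+1)}+O\big(\|e\|_{C^k}(1+\|e^{(k+1)}\|)\big).$$
Apply this successively with $k=n+2,\dots,3$. Finally, use $\tilde\rho_n'-\rho_n'=(\tilde x_n-x_n)'''+O(\|\tilde x_n-x_n\|_{C^2})$. ∎

**Lemma 2.** *For each $n$, the polynomials $x_0\in X$ for which none of $\alpha_0,\dots,\alpha_n$ vanishes identically are dense in $X$. For such a start, $x_n\neq x_*$.*

*Proof.* Suppose that $r$ has a zero of exact order $k\ge4$ at $s=0$. We show that $\alpha\not\equiv0$ and that $G(x_+)$ again has a zero of finite order at least four. Put $\kappa=3bx_*'(0)\ne0$. This is the coefficient of $d'^2$ in $R(d)$ at $s=0$.

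*Case $\mu_1\ne0$.* The leading term of $Kd_i$ is that of $2\kappa\mu_1r'q_i$. Inductively, $g_i$ has exact order $ik$ and $q_i$ has exact order $ik+1$. Indeed, $Kd_i$ then has exact order $(i+1)k$, while $\Pi_i=O(s^{(i+1)k+2})$.

*Case $\mu_1=0$.* Put $l=k+2\ge6$. Then $D,E,F=O(s^{2l-6})$. Inductively, $q_i=\gamma_is^{il-1}+O(s^{il})$. Indeed, $Kd_i$ and the terms of $\Pi_i$ of weight above $i+1$ are then $O(s^{(i+1)l-1})$, so (2.4) gives
$$\gamma_1\ne0,\qquad \gamma_2=\frac{\kappa\gamma_1^2}{2l-1},\qquad \gamma_{i+1}=\frac{2\kappa\gamma_1\gamma_i}{(i+1)l-1}\quad(2\le i<\nu).$$
The coefficient of $s^{(\nu+1)l-2}$ in $G(x_+)$ is $\kappa\gamma_1^2$ for $S_1$, and $2\kappa\gamma_1\gamma_\nu$ for the other $S_\nu$. For $M_{5,1}$ it is
$$2\kappa\gamma_1\gamma_3-4\kappa\gamma_2^2=-\frac{4\kappa l}{3l-1}\gamma_2^2 .$$
None of these numbers is zero.

In both cases $\rho'q_\nu$ vanishes to lower order than $\rho d_\nu$, so $\alpha\not\equiv0$.

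Now let $\hat x$ be $s^6$ plus the Taylor polynomial of $x_*$ of degree six. Then $G(\hat x)=30s^4+O(s^5)$, so $\alpha_j\not\equiv0$ for all $j$ along its orbit. For any polynomial $x\in X$, start from $(1-\theta)x+\theta\hat x$. The Taylor coefficients of $\alpha_j$ at $0$ are polynomials in $\theta$, and one of them is nonzero at $\theta=1$. Hence all but finitely many $\theta$ give a start of the required kind. Polynomials are dense in $X$, so the first assertion follows. The second holds because $\alpha=0$ at $x_*$. ∎

## 3 Convergence analysis

We begin with $a=0$, which includes the Rayleigh equation. Then $E=0$, and $F$ depends on $x'$ only.

**Theorem 1.** *Let $a=0$. There is $\delta>0$ such that, for every start in*
$$U=\Big\{x\in X:\ \int_0^1|G(x)|\,ds<\delta\Big\},$$
*the iterates are bounded in $C^1$ and $\sum_n\int_0^1|x_{n+1}'-x_n'|\,ds<\infty$. In particular, they converge uniformly to a Lipschitz function $x_\infty$, and $x_n'\to x_\infty'$ almost everywhere.*

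*Proof.* By Gronwall's inequality there is $\delta_1\le1$ such that $x\in X$ and $\int|G(x)|\le\delta_1$ imply $\|x-x_*\|_{C^1}\le1$. Consider such an $x$. The constants below are independent of it. From (2.1) and (2.3), almost everywhere,
$$|q_i|'+D|q_i|\le|g_i|+C(|q_i|+|d_i|),\qquad |g_{i+1}|\le D|q_i|+C|q_i|+|\Pi_i|. \tag{3.1}$$
Since $D\ge0$, the first inequality gives $\|q_i\|+\int D|q_i|\le C\int|g_i|$. Induction on $i$ yields $\|q_i\|\le C$, and hence $|\Pi_i|\le C\sum_j(|q_j|+|d_j|)$.

Put $Q=\sum_i|q_i|$. Adding the inequalities (3.1), we obtain
$$Q'+|G(x_+)|\le|G(x)|+C_0\Big(Q+\int_0^sQ\Big).$$
Multiply by $e^{-\theta s}$ with $\theta=2C_0+1$, and integrate, using $Q(0)=0$. With $V(x)=\int_0^1e^{-\theta s}|G(x)|\,ds$, this gives
$$V(x_+)+\int_0^1e^{-\theta s}Q\,ds\le V(x).$$
For $\delta=e^{-\theta}\delta_1$ the argument applies to every iterate. Summing over the iterations completes the proof. ∎

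It remains to identify the limit. In the next two lemmas, $a=0$ and $x$ is any iterate of any start in $U$. Put $p_0=x'$ and $p_i=p_{i-1}-q_i$, so that $p_\nu=x_+'$. By (2.1), (2.3) and the bounds just proved, there is a constant $B\ge1$, the same for all such $x$, with $|p_i|\le B$ for $0\le i\le\nu$, $|f|\le B$, and
$$|p_i'-D(p_{i-1}-p_i)|\le B\qquad(1\le i\le\nu), \tag{3.2}$$
$$|\rho-x''|\le B,\qquad |\rho'-x'''|\le B(1+|x''|). \tag{3.3}$$
Let $A$ be the $\nu\times\nu$ matrix with $-1$ on the diagonal, $1$ just below it and zeros elsewhere. For $T\ge0$, the matrix $e^{TA}$ has nonnegative entries and norm at most $Ce^{-T/2}$. The constants $c,C$, and the meaning of "sufficiently small", are independent of $x$.

The next lemma says that $x_+''$ must come close to $x''$ on any short interval where $x''$ changes quickly.

**Lemma 3.** *Let $\ell>0$ be sufficiently small and $\eta=\ell^{1/9}$. Let $J$ be a closed interval of length at most $\ell$ on which $|x''|\le5B$ and $x''$ has oscillation at least $\eta$. Then $\int_JD\ge\ell^{-1/2}$, and $|x_+''-x''|<\eta$ at some point of $J$.*

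*Proof.* By (3.3), $\int_J|\rho'|\ge\eta-C\ell\ge\eta/2$. Hence
$$\int_J\sqrt D\ge c\eta . \tag{3.4}$$
The Cauchy–Schwarz inequality gives $\int_JD\ge c^2\eta^2/\ell\ge\ell^{-1/2}$.

Suppose that $|x_+''-x''|\ge\eta$ throughout $J$. Divide $J$ by points $s_0<\dots<s_N$ into intervals on each of which $1\le\int D\le2$. Put
$$l_j=s_j-s_{j-1},\qquad \omega_0=1,\qquad \omega_j=e^{-1/2}\omega_{j-1}+l_j .$$
By (3.2) and the bound on $x''$, the vector $\mathbf q=(q_1,\dots,q_\nu)^T$ satisfies $|\mathbf q'-DA\mathbf q|\le C$ on $J$. Variation of constants gives $|\mathbf q(s_j)|\le C\omega_j$.

The derivative of $q_1+\dots+q_\nu$ is $x''-x_+''$, which has constant sign on $J$. Therefore, for $i\le k$,
$$\eta\sum_{i<j\le k}l_j\le C(\omega_i+\omega_k).$$
Let $\Sigma(i,k)=\omega_i+\dots+\omega_k$. The recursion for $\omega_j$ gives
$$(1-e^{-1/2})\Sigma(i,k)\le\omega_i+\sum_{i<j\le k}l_j .$$
Thus $\Sigma(0,N)\le C$ and $\Sigma(i,k)\le\Lambda(\omega_i+\omega_k)$, where $\Lambda=C/\eta\ge2$. Removing the two end terms, we get
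$$\Sigma(i+1,k-1)\le(1-1/\Lambda)\Sigma(i,k)\qquad(k\ge i+2).$$
Consequently $l_j\le\omega_j\le C(1-1/\Lambda)^{\min(j,N-j)}$, and so $\sum_jl_j^{1/4}\le C/\eta$. Together with (3.4), this yields
$$c\eta\le\sum_j\sqrt{2l_j}\le\sqrt2\,\ell^{1/4}\sum_jl_j^{1/4}\le C\ell^{1/4}/\eta .$$
That is, $\ell^{2/9}\le C\ell^{1/4}$, which is false for small $\ell$. ∎

For $0\le\vartheta\le B$, call an interval $[\sigma,\tau]$ a *$\vartheta$-peak* of $x$ if $|x''|\le B+\vartheta$ at both endpoints and $|x''|\ge5B-\vartheta$ somewhere inside.

**Lemma 4.** *Let $\ell$ be sufficiently small, $\eta=\ell^{1/9}$ and $\vartheta+3\eta\le B$. Let $[\sigma,\tau]$ be a $\vartheta$-peak of $x$ of length at most $\ell$. Then it contains a $(\vartheta+3\eta)$-peak $[\sigma_+,\tau_+]$ of $x_+$, of length at most $\ell/2$, with the following property. If $\varphi$ is affine with slope $-B$, $\iota=\pm1$ and $\tau\le\bar s\le1$, then*
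$$\iota x'\ge\varphi\ \text{ on }[\sigma,\bar s]\quad\Longrightarrow\quad \iota x_+'\ge\varphi-\ell\ \text{ on }[\sigma_+,\bar s]. \tag{3.5}$$

*Proof.* Put $H=5B-\vartheta$. Let $\sigma_1$ and $\tau_1$ be the first and last points of the peak at which $|x''|=H-\eta$.

First, $\rho'$ has a zero $s^\circ\in[\sigma_1,\tau_1]$. Otherwise $\rho$ is monotone there. By (3.3) we then have $|\rho|\le6B$ and $|x''|\le7B$ on this interval, and $\rho-x''$ varies by at most $C\ell$. Monotonicity now gives $|x''|\le H-\eta+C\ell<H$ on $[\sigma_1,\tau_1]$, contrary to the definition of a peak. Since $D(s^\circ)=0$, (3.2) gives $|x_+''(s^\circ)|\le B$.

Next, $[\sigma,\sigma_1]$ contains successive non-overlapping intervals $J_0,J_1,J_2$ on which the ranges of $|x''|$ are, respectively,
$$[B+\vartheta,\,B+\vartheta+\eta],\qquad[B+\vartheta+\eta,\,B+\vartheta+2\eta],\qquad[H-2\eta,\,H-\eta].$$
Likewise, $[\tau_1,\tau]$ contains successive intervals $J_3,J_4$ with the same ranges as $J_2,J_1$. Lemma 3 gives points $\zeta_i\in J_i$, $1\le i\le4$, such that
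$$|x_+''|\le B+\vartheta+3\eta\ \text{ at }\zeta_1,\zeta_4,\qquad |x_+''|\ge H-3\eta\ \text{ at }\zeta_2,\zeta_3 .$$
Thus $[\zeta_1,s^\circ]$ and $[s^\circ,\zeta_4]$ are $(\vartheta+3\eta)$-peaks of $x_+$. Let $[\sigma_+,\tau_+]$ be the shorter one. It lies to the right of $J_0$, so $\int_\sigma^{\sigma_+}D\ge\ell^{-1/2}$.

Finally, put $z_i=\varphi-\iota p_i$. By (3.2), $z_i'\le D(z_{i-1}-z_i)$. If $z_0\le0$ on $[\sigma,\bar s]$, then $\mathbf z=(z_1,\dots,z_\nu)^T$ satisfies $\mathbf z'\le DA\mathbf z$ componentwise there, and $z_i(\sigma)\le2B$. Since $e^{TA}$ has nonnegative entries,
$$z_\nu(s)\le C\exp\Big(-\frac12\int_\sigma^sD\Big)\le\ell\qquad(\sigma_+\le s\le\bar s).$$
This is (3.5). ∎

We can now prove the main result.

**Theorem 2.** *Let $a=0$. There is an open dense subset of $U$ such that, for every start in it, $x_\infty\ne x_*$ and $\liminf_n\|G(x_n)\|>0$. In particular, the starts in $U$ whose iterates converge to the solution are nowhere dense.*

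*Proof.* Let $W\subset U$ be an open ball in the $C^{n+2}$ norm, for some $n$. It suffices to find a nonempty open subset of $W$ on which the conclusions hold.

By Lemma 2, choose a polynomial $x_0\in W$ with $\alpha_0,\dots,\alpha_{n+1}\not\equiv0$. By analyticity there is $\hat s\in(0,1)$ at which $\alpha_0\cdots\alpha_n\ne0$ and $x_{n+1}'\ne x_*'$. Let $\iota$ be the sign of $x_{n+1}'-x_*'$ at $\hat s$. Choose $\Delta>0$, an affine $\varphi$ of slope $-B$, and a closed interval $I\subset(0,1)$ centred at $\hat s$, such that
$$\iota x_*'+\Delta<\varphi<\iota x_{n+1}'\quad\text{on }I. \tag{3.6}$$

*Creating a peak.* Let $q_\nu$ refer to the step from $x_n$ to $x_{n+1}$. Since $a=0$ and $\alpha_n(\hat s)\neq0$, we have $q_\nu(\hat s)\ne0$. Choose $M$ so large that $Y=M(\alpha_0\cdots\alpha_{n-1})(\hat s)$ satisfies
$$|Y|>|\rho_n'(\hat s)|,\qquad 3b\mu_2\big(\rho_n'(\hat s)+Y\big)^2|q_\nu(\hat s)|>6B. \tag{3.7}$$
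Take $\chi\in C_c^\infty(\mathbb R)$ with $\chi^{(n+3)}=\cos$ on $[-\pi,\pi]$, and put
$$\tilde x_0(s)=x_0(s)+M\lambda^{-n-3}\chi(\lambda(s-\hat s)).$$
For large $\lambda$ this start lies in $W$. By Lemma 1, as $\lambda\to\infty$ we have $\tilde x_n\to x_n$ in $C^2$ and, uniformly,
$$\tilde\rho_n'=\rho_n'+M\alpha_0\cdots\alpha_{n-1}\,\chi^{(n+3)}(\lambda(s-\hat s))+o(1).$$
Hence $\tilde D\to D$ in $L^1$ in this step. Gronwall's inequality, applied successively to (2.3), gives $\tilde d_i\to d_i$ in $C^1$. So (3.6) holds for $\tilde x_{n+1}$ when $\lambda$ is large.

By the first inequality in (3.7), the sign of $\tilde\rho_n'$ at $\hat s\pm\pi/\lambda$ is opposite to its sign at $\hat s$. Therefore $\tilde D$ has a zero within $\pi/\lambda$ of $\hat s$ on each side, and $|\tilde x_{n+1}''|\le B$ at these zeros by (3.2). The second inequality in (3.7), together with (3.2), gives $|\tilde x_{n+1}''(\hat s)|>5B$. Thus $\tilde x_{n+1}$ has a $0$-peak $[\sigma,\tau]$ of length at most $\ell=2\pi/\lambda$.

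*Persistence.* Fix $\lambda$ so large that this peak lies in the interior of $I$, Lemma 4 applies, and
$$2\ell<\Delta,\qquad 3\sum_{j\ge0}(2^{-j}\ell)^{1/9}\le B/2 .$$
By the continuity in Lemma 1, every start in a neighbourhood of $\tilde x_0$ in $W$ has an $(n+1)$-st iterate which satisfies (3.6) and has $[\sigma,\tau]$ as a $(B/2)$-peak.

For such a start, apply Lemma 4 repeatedly with $\ell,\ell/2,\ell/4,\dots$. Every later iterate $x_j$ has a $B$-peak, so $\|G(x_j)\|\ge3B$. By (3.5), it also satisfies
$$\iota x_j'\ge\varphi-2\ell>\iota x_*'+(\Delta-2\ell)\quad\text{on }[\tau,\max I].$$
Since $x_j'\to x_\infty'$ almost everywhere, $x_\infty\ne x_*$. ∎

Because the set in Theorem 2 is open and dense, it contains polynomials arbitrarily close to $x_*$ in any $C^k$ norm.

### 3.1 Generalized equation

For $a\ne0$, the additional terms in (2.2) invalidate (3.1) and (3.2). We obtain density of false convergence, but not openness. The construction adds ever faster oscillations, an idea going back to Nash [5].

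**Theorem 3.** *Let $a\in\mathbb R$, and let $\varepsilon_n>0$ be any sequence. There is a dense set of starts in $X$ whose iterates converge in $C^1$ to a limit different from $x_*$ and satisfy $\|x_{n+1}-x_n\|_{C^1}<\varepsilon_n$ for all large $n$.*

*Proof.* By Lemma 1, the set
$$O_n=\{x_0\in X:\ \|x_{n+1}-x_n\|_{C^1}<\varepsilon_n\}$$
is open in the $C^{n+3}$ norm. We first show that it is dense in the $C^{n+2}$ norm.

Take $x_0$ as in Lemma 2 and add $\psi=\lambda^{-n-11/4}s^2\sin\lambda s$. Then $\|\psi\|_{C^{n+2}}=O(\lambda^{-3/4})$. Lemma 1 shows that $\tilde x_n$ stays bounded in $C^2$ and that
$$\tilde\rho_n'=\lambda^{1/4}\alpha_0\cdots\alpha_{n-1}\,s^2\sin\big(\lambda s+(n+3)\pi/2\big)+O(1).$$
In the step from $\tilde x_n$, therefore, $\int_JD\to\infty$ for every nondegenerate interval $J$. Also, $r$ and $F$ are bounded, and $|E|\le C(1+\sqrt D)$.

Put $k(s,t)=\exp(-\int_t^sD)$ and $\xi^2=\sup_s\int_0^sk(s,t)\,dt$. Dividing $[0,1]$ into $N$ equal intervals $J$ gives $\xi^2\le2/N+\max_J\exp(-\int_JD)$, so $\xi\to0$. Moreover, $\int_0^skD\,dt\le1$, and hence $\int_0^sk(1+\sqrt D)\,dt\le2\xi$. From
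$$q_i(s)=\int_0^sk(s,t)\big[g_i-(f_p+F)q_i-(f_x+E)d_i\big]\,dt$$
and (2.3), we obtain successively
$$\|q_1\|\le C\xi(1+\|q_1\|),\qquad \|q_{i+1}\|\le\|q_i\|+C\xi(1+\|q_{i+1}\|).$$
Thus all $\|q_i\|\to0$, and $x_0+\psi\in O_n$ for large $\lambda$.

By Lemmas 1 and 2, any nonempty open subset of $X$ contains, for some $N$, a closed $C^{N+2}$-ball $W_N$ on which $\|x_N-x_*\|_{C^1}\ge\Delta>0$. Decrease the $\varepsilon_n$ so that $\sum_{n\ge N}\varepsilon_n<\Delta$. For $n\ge N$, choose a closed $C^{n+3}$-ball $W_{n+1}\subset W_n\cap O_n$ of positive radius at most $2^{-n}$. The centres converge in every $C^k$ norm to a start lying in all the $W_n$. Its iterates converge in $C^1$ to a function at distance less than $\Delta$ from $x_N$, which cannot be $x_*$. ∎

## 4 Computational efficiency

The efficiency index accounts for the order and for the cost of one iteration. We now examine how many iterations are needed. As in [7], we use backward differences. Put $h=1/m$, $s_j=jh$, $\nabla t_j=(t_j-t_{j-1})/h$, and
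$$G_h(t)_j=\nabla^2t_j+f(s_j,t_j,\nabla t_j),\qquad 1\le j\le m,$$
with the fixed values $t_0=x_*(0)$ and $t_{-1}=t_0-hx_*'(0)$.

Apply the method to $G_h$ from $t^{(0)}_j=x_0(s_j)$, where $x_0\in X$ and $\beta_1,\beta_2$ do not depend on $m$. Let $N_m(\varepsilon)$ be the first $k$ with $\max_j|t^{(k)}_j-x_*(s_j)|<\varepsilon$, or $\infty$ if there is none.

**Theorem 4.** *Let $a\in\mathbb R$. In each of the following cases there is $\varepsilon>0$ such that $N_m(\varepsilon)\to\infty$ as $m\to\infty$.*

1. *The divided difference is (1.2), and $x_0$ is one of the starts given by Theorem 2 or Theorem 3.*
2. *The divided difference is (1.3), $G(x_0)$ has no zero in $[0,1]$, and $x_0''(0)\ne2x_*''(0)$. In this case $t^{(k)}-t^{(0)}=O(h^2)$ for every fixed $k$.*

*Proof.* (1) Say that a family of grid functions $t$ *follows* $x\in X$ if $\nabla^2t$ is uniformly bounded and, for every $l\ge2$, there is $j_l$ independent of $m$ with
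$$\max_{j\ge j_l}|\nabla^lt_j-x^{(l)}(s_j)|\to0 .$$
By summation, $t$ and $\nabla t$ then converge uniformly to $x$ and $x'$. Clearly $t^{(0)}$ follows $x_0$. We show that $t_+$ follows $x_+$ whenever $t$ follows $x$.

Formulas (2.1)–(2.3) hold on the grid with $\nabla$ in place of differentiation, if the residual is set to zero at $j=0$. Here $F=O(1)$, $E=O(1/h)$ and $D\ge0$. For a correction $e$ with right-hand side $\gamma$ and $e_0=e_{-1}=0$, row $j$ of $Le=\gamma$ reads
$$(1+hD_j+O(h))\nabla e_j=\nabla e_{j-1}+h\gamma_j+O(1)e_{j-1}.$$
In particular, $L$ is invertible for small $h$. On any fixed number of initial rows, a bounded $\gamma$ gives $\nabla e=O(h)$, $e=O(h^2)$ and $D\nabla e=O(1)$. So $\nabla^2e$ and the next right-hand side in (2.3) are bounded on these rows.

Beyond sufficiently many initial rows, the coefficients and the right-hand side converge uniformly to their continuous counterparts. The remaining rows form the implicit Euler scheme for the corresponding linear equation, with initial data $O(h)$. The discrete Gronwall inequality gives uniform convergence of $e$ and $\nabla e$. Differencing the equation gives convergence of each higher difference beyond a fixed row. Induction over the $\nu$ corrections proves the claim.

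Thus $t^{(k)}\to x_k$ uniformly for each $k$. No $x_k$ equals the fixed point $x_*$, and neither does their limit. We may therefore take $\varepsilon=\frac12\inf_k\|x_k-x_*\|>0$.

(2) Suppose that $\nabla^2(t-t^{(0)})=O(h)$, and put $r=G_h(t)$. Then
$$r_1=\tfrac12x_0''(0)-x_*''(0)+O(h),\qquad r_j=G(x_0)(s_j)+O(h)\quad(j\ge2).$$
Hence $c\le|r_j|\le C$ for $1\le j\le m$, and $\nabla r_j=O(1)$ for $j\ge3$.

In row $j$, put $p_u=\nabla u_j$, $p_v=\nabla v_j$ and $\bar p=(v_j-u_{j-1})/h$. By (1.3), the term $bp^3$ contributes to $(Le)_j$ the amount
$$\frac bh\big(\Gamma(p_u,\bar p)e_j-\Gamma(p_v,\bar p)e_{j-1}\big),\qquad \Gamma(p,q)=p^2+pq+q^2\ge\tfrac14(p-q)^2 .$$
The other terms of $f$ contribute entries $O(1/h)$ in the same two columns. Now
$$p_u-\bar p=(\beta_1-\beta_2)r_j/h,\qquad p_v-\bar p=(\beta_1-\beta_2)r_{j-1}/h,$$
$$\Gamma(p_u,\bar p)-\Gamma(p_v,\bar p)=(\beta_1-\beta_2)(p_u+p_v+\bar p)\nabla r_j .$$
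In the first two rows, the diagonal entries of $L$ are therefore at least $ch^{-3}$, and all entries are $O(h^{-3})$. For $j\ge3$,
$$(Le)_j=\nabla^2e_j+P_j\nabla e_j+Q_je_j,\qquad P_j\ge ch^{-2},\quad|Q_j|\le Ch^{-2}.$$
The triangular matrix $L$ is thus invertible for small $h$. If $Le$ is bounded, then $e_1,e_2=O(h^3)$ and
$$|\nabla e_j|\le Ch^2+Ch\sum_{l\le j}|\nabla e_l|\qquad(j\ge3).$$
The discrete Gronwall inequality gives $e,\nabla e=O(h^2)$, and so $\nabla^2e=O(h)$.

Every substep therefore preserves the supposition on $t$, and has a bounded residual. By induction, $t^{(k)}-t^{(0)}=O(h^2)$ for each $k$. Take $\varepsilon=\frac12\|x_0-x_*\|$. ∎

Starts as in case (2) exist in every neighbourhood of $x_*$. One may take the solution in $X$ of $G(x)=c$, for a sufficiently small constant $c\ne0$.

### 4.1 Applications

*Van der Pol–Rayleigh problem.* Let $\epsilon>0$, $b_0>0$ and $a_0\ge0$ in (1.4). Then $\frac12(x^2+x'^2)'\le\epsilon x'^2+|A_0||x'|$, so the solution exists on $[0,1]$. Theorems 3 and 4 apply with $a=\epsilon a_0$ and $b=\epsilon b_0$, in particular to the values $a_0=b_0=1$ tested in [7]. Theorems 1 and 2 apply when $a_0=0$. Theorem 4 is asymptotic, so it does not conflict with the convergence of $M_{5,1}$ reported there for $m=25$.

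*Fisher and heat conduction problems.* In the other two applications in [7], the nonlinearity is quadratic and acts on each unknown separately. For $\beta_2=-\beta_1$, both (1.2) and (1.3), where defined, equal the Jacobian. The term $K$ is then absent.

*A modification of the nodes.* Replace $G(x)$ in (1.1) by $\int_0^sG(x)$, and use (1.2). This rescales the residual in the spirit of [2]. The identities (2.1) and (2.3) remain valid, but now $\|Kd\|\le C\|G(x)\|\,\|d\|_{C^1}$ for small $\|G(x)\|$. The weights of the $\Pi_i$ give $\|g_i\|\le C\|G(x)\|^i$ by induction, so
$$\|G(x_+)\|\le C\|G(x)\|^{\nu+1}.$$
The modified methods therefore converge to $x_*$ from a whole $C^2$ neighbourhood in $X$, for every $a$. The same argument with $K=0$ covers Newton's method.

For $M_{5,1}$ this estimate gives order four. The order five stated in [7] does not hold for all systems: with (1.2) and $G(t)=(t_1,\ t_2+t_1t_2)$, one iteration maps $t$ to $(0,\ t_1^3t_2/(1+t_1)^3)$.

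## 5 Conclusions

For Rayleigh-type equations with analytic coefficients and nonzero initial velocity, the methods $S_\nu$ and $M_{5,1}$ with the integral divided difference converge from every smooth start with small residual. For an open dense set of these starts, the limit is not the solution. This holds for every fixed $\beta_1\neq\beta_2$, however small. For the discretized equation, mesh independence fails with either divided difference.

For the hybrid equation, false convergence has been proved only on a dense set, and whether it holds on an open dense set remains open. The growth rate of $N_m(\varepsilon)$ has not been determined.
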